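# A Short Proof of the Regret Bounds for Bandits with Directed Feedback Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Alon, Cesa-Bianchi, Gentile, Mannor, Mansour and Shamir proved that the regret of online learning with directed feedback graphs is governed by the independence numbers of the graphs. Their proof, like the later proofs known to us, rests on a variance inequality obtained from Turán's theorem, an induction, a discretization and a blow-up of the graph. We prove a stronger inequality in two paragraphs, by sorting the actions according to their probability of being observed. This gives a self-contained proof of their main theorem, for the same algorithm and the same adversaries, and without its additive term. We also give a short proof of their high-probability bound, which loses its remainder term and extends to the independence number.

## 1 Introduction

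In prediction with expert advice, a player picks one of $K$ actions in each of $T$ rounds and then learns the losses of all of them. In the bandit problem, only the loss of the chosen action is revealed. The optimal regret is of order $\sqrt{T\ln K}$ in the first problem and $\sqrt{KT}$ in the second.

Many tasks lie in between. A shop that stocks ten units of a product learns what it would have earned with fewer units, but not always what it would have earned with more. Mannor and Shamir [14] model such feedback by a graph $G_t$ on the actions, where an arc from $i$ to $j$ means that playing $i$ in round $t$ reveals the loss of $j$. The player is *informed* if $G_t$ is shown before the choice, and *uninformed* if it is shown afterwards.

The main theorem of Alon et al. [2, Theorem 8] states that, on arbitrary directed graphs, their informed algorithm Exp3-DOM has expected regret

$$
\mathcal O\Bigg(\ln K\sqrt{\ln(KT)\sum_{t=1}^T\alpha(G_t)}+\ln K\,\ln(KT)\Bigg). \tag{1}
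$$

Here $\alpha(G_t)$ is the independence number, which the algorithm need not know. For a fixed graph and large $T$, this matches their lower bound [2, Theorem 5] up to logarithmic factors. Our subject is the upper bound.

The hard step is to bound $\sum_i p_i/q_i$, where $p_i$ is the probability of playing $i$ and $q_i$ is the probability of observing it. In [2, Lemmas 13, 15 and 16] this takes four stages:

1. Turán's theorem supplies a node of large indegree.
2. An induction turns this into a bound for uniform $p$.
3. A general $p$ is rounded to a grid, and the rounding error is estimated.
4. Each node is replaced by a clique, which reduces the rounded problem to the uniform one.

Later work simplified the algorithm and kept this argument. Kocák, Neu, Valko and Munos [12] removed the dominating sets and the doubling trick, and repeat the construction to prove their Lemma 1. Alon, Cesa-Bianchi, Dekel and Koren [1, Lemma 5] give a variant of it. The shortest regret analysis we know is that of Zhang, Zhang, Luo and Mineiro [17, Section 3]. It shows that plain exponential weights with a tuned rate suffice, and it quotes the lemma of [12] for the hard step.

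We replace all four stages by one observation. If the actions are numbered so that $q_1\le\dots\le q_K$, then

$$
p_1+\dots+p_i\le 2\alpha\, q_i\qquad\text{for every } i. \tag{2}
$$

The variance is therefore at most $2\alpha$ times a Riemann sum for $\int dx/x$. The consequences are as follows.

**Uninformed setting.** The rate (1), improved by a factor $\sqrt{\ln K}$, has a complete proof of about a page (Theorem 3). The algorithm is Exp3-SET of [2] with a self-tuned learning rate.

**Informed setting.** We prove (1) for Exp3-DOM itself, without the additive term (Theorem 4). We also strengthen the high-probability bound [2, Theorem 9] for the algorithm ELP.P (Theorem 5). There, one application of Markov's inequality to the total weight replaces Freedman's inequality and the moment estimates of [2, Lemmas 18, 21 and 22].

Several ingredients are borrowed. The averaging and deletion argument behind (2) was used by Harutyunyan, Le, Newman and Thomassé [11, Lemmas 2.1 and 2.2] to bound fractional domination numbers. Its conclusion also follows from the Motzkin–Straus theorem [15]. For undirected graphs, Lykouris, Sridharan and Tardos [13] bound the total probability of rarely observed actions in a similar way. What appears to be new is the derivation of the directed variance inequality from (2). The standard online learning tools are credited where they are used.

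**Paper Organization:** Section 2 fixes the notation. Section 3 states the graph inequalities and treats the uninformed setting, and Section 4 treats the informed one. Section 5 lists open questions. The appendices contain all proofs, grouped by section. No lemma of [2] or of its successors is assumed.

## 2 Learning protocol and notation

Let $V=\{1,\dots,K\}$, and assume $K,T\ge2$. In a directed graph $G$ on $V$, we write $j\to i$ if $j=i$ or $(j,i)$ is an arc. We then call $j$ an in-neighbor of $i$, and $i$ an out-neighbor of $j$.

The independence number $\alpha(G)$ is the largest size of a set with no arc between distinct members. The largest size of a set containing no directed cycle (self-loops aside) is denoted by $\mathrm{mas}(G)$. A set $R$ is *dominating* if every node has an in-neighbor in $R$. The Greedy Set Cover algorithm [7] builds such a set by repeatedly adding a node with the most uncovered out-neighbors.

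In round $t$ the adversary chooses a graph $G_t$ and a loss vector $\ell_t\in[0,1]^K$. Both are arbitrary functions of the past actions $I_1,\dots,I_{t-1}$. The player draws $I_t$ from a distribution $p_t$ and observes $\ell_{i,t}$ whenever $I_t\to i$ in $G_t$. With $L_{A,T}=\sum_t\ell_{I_t,t}$ and $L_{k,T}=\sum_t\ell_{k,t}$, the expected regret is

$$
\mathrm{Reg}_T=\max_{k\in V}\mathbb E\big[L_{A,T}-L_{k,T}\big].
$$

We write $\alpha_t=\alpha(G_t)$. These numbers may be random, which is why our bounds on $\mathrm{Reg}_T$ contain an expectation. We write $\mathbb E_t$ for expectation given $I_1,\dots,I_{t-1}$. With arrows referring to $G_t$, put

$$
q_{i,t}=\sum_{j\,:\,j\to i}p_{j,t},\qquad
Q_t=\sum_{i}\frac{p_{i,t}}{q_{i,t}},\qquad
\widehat\ell_{i,t}=\frac{\ell_{i,t}\,\mathbb I\{I_t\to i\}}{q_{i,t}}.
$$

All the algorithms below have $q_{i,t}>0$.

## 3 The uninformed setting

We begin with the two graph inequalities on which the paper rests. The first says that a set of rarely observed actions cannot carry much weight. Both are proved in Appendix A.

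**Lemma 1.** *Let $G$ be a directed graph with independence number $\alpha$ and node weights $p_i\ge0$. Let $U\subseteq V$ and $\tau\ge0$ satisfy $\sum_{j\in U:\,j\to i}p_j\le\tau$ for all $i\in U$. Then $\sum_{i\in U}p_i\le2\alpha\tau$.*

**Lemma 2.** *Let $G$ be a directed graph with independence number $\alpha$, let $p$ be a distribution on $V$, and let $q_i=\sum_{j:\,j\to i}p_j$. For every $\epsilon>0$,*

$$
\sum_{i}\frac{p_i}{q_i+\epsilon}\le2\alpha\ln\Big(1+\frac1{2\alpha\epsilon}\Big).
$$

The corresponding bound in [12, Lemma 1] is $2\alpha\ln\big(1+(\lceil K^2/\epsilon\rceil+K)/\alpha\big)+2$. Ours does not involve $K$, and among such bounds it is sharp within a factor of two. Indeed, for uniform $p$ on $\alpha$ disjoint total orders of equal size, the sum tends to $\alpha\ln(1+1/(\alpha\epsilon))$ as $K\to\infty$.

We now run Exp3-SET with a learning rate tuned in the manner of AdaHedge [8].

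> **Algorithm 1: Exp3-SET with a self-tuned rate.** Set $D_1=1$. In round $t$:
>
> 1. Let $\eta_t=(\ln K)/D_t$ and $p_{i,t}\propto\exp\big(-\eta_t\sum_{s<t}\widehat\ell_{i,s}\big)$.
> 2. Play $I_t\sim p_t$, then observe $G_t$ and the revealed losses.
> 3. Set $H_t=\sum_i p_{i,t}/(q_{i,t}+\eta_t)$ and $D_{t+1}=D_t+\eta_tH_t$.

**Theorem 3.** *In the uninformed directed setting, Algorithm 1 satisfies*

$$
\mathrm{Reg}_T\le6\,\mathbb E\sqrt{\ln K\,\ln(1+T)\sum_{t=1}^T\alpha_t}\;.
$$

The proof is in Appendix A.3. The algorithm knows neither $T$ nor any bound on the $\alpha_t$, so this theorem already shows that the rate (1) is attainable. A similar rate was first obtained in the uninformed setting in [12].

## 4 The informed setting

We next prove the two theorems of [2] on the informed setting, for the algorithms defined there.

### 4.1 Bounds in expectation: Exp3-DOM

Algorithm 2 is Exp3-DOM with the doubling trick of [2, Appendix B.1] written out. The minimum in Step 2 enforces the requirement of [2] that exploration rates lie in $(0,1]$.

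> **Algorithm 2: Exp3-DOM.** For each $b=0,\dots,\lfloor\log_2K\rfloor$, keep an instance with $K$ weights equal to $1$, a level $r=0$ and a counter $C=0$. In round $t$:
>
> 1. Compute a dominating set $R_t$ of $G_t$ by Greedy Set Cover. Use only the instance $b=\lfloor\log_2|R_t|\rfloor$, and let $u_t$ be its normalized weight vector.
> 2. Let $\gamma_t=\min\{1,\sqrt{2^{b-r}\ln K}\}$ and $\eta_t=\gamma_t/2^b$.
> 3. Play $I_t\sim p_t$, where $p_{i,t}=(1-\gamma_t)u_{i,t}+\gamma_t\mathbb I\{i\in R_t\}/|R_t|$.
> 4. Multiply the weight of each $i$ by $\exp(-\eta_t\widehat\ell_{i,t})$, and add $c_t=1+Q_t/2^{b+1}$ to $C$.
> 5. If $C>2^r$, reset the weights to $1$ and increase $r$ by one.

**Theorem 4.** *In the informed directed setting, Exp3-DOM satisfies*

$$
\mathrm{Reg}_T\le107\,\ln K\;\mathbb E\sqrt{\ln(KT)\sum_{t=1}^T\alpha_t}\;.
$$

This is [2, Theorem 8] with the additive term removed. In the proof (Appendix B), Lemma 1 controls both quantities that depend on the graph. Applied to $G_t$, it bounds $Q_t$ through Lemma 2. Applied to the reverse of $G_t$, it bounds $|R_t|$.

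### 4.2 Bounds with high probability: ELP.P

The algorithm ELP.P works with the rewards $g_{i,t}=1-\ell_{i,t}$. It explores according to a solution of the linear program

$$
v(G)=\max_{s}\ \min_{i\in V}\sum_{j\,:\,j\to i}s_j,
$$

where $s$ ranges over the distributions on $V$.

> **Algorithm 3: ELP.P.** Given $\delta\in(0,1)$ and $\eta>0$, set $\Lambda=\ln(5K/\delta)$, $\beta=2\eta\sqrt{\Lambda/\ln K}$ and $w_{i,1}=1$. In round $t$:
>
> 1. Let $s_t$ attain $v(G_t)$, and let $\gamma_t=(1+\beta)\eta/v(G_t)$.
> 2. Let $W_t=\sum_iw_{i,t}$ and $u_t=w_t/W_t$. Play $I_t\sim p_t=(1-\gamma_t)u_t+\gamma_ts_t$.
> 3. Set $\widehat g_{i,t}=\big(g_{i,t}\mathbb I\{I_t\to i\}+\beta\big)/q_{i,t}$ and $w_{i,t+1}=w_{i,t}\exp(\eta\widehat g_{i,t})$.

**Theorem 5.** *Suppose that $\eta\le1/(3K)$ and $\beta\le1/4$, and let $\mu_t=\min\{\mathrm{mas}(G_t),\,4\alpha_t\ln(1/\eta)\}$. With probability at least $1-\delta$, ELP.P satisfies*

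$$
L_{A,T}-\min_kL_{k,T}\le\sqrt{\frac T2\ln\frac3\delta}+\frac{3\ln(3K/\delta)}{2\eta}+5\beta\sum_{t=1}^T\mu_t .
$$

The proof is in Appendix C. Under the same hypotheses, the bound of [2, Theorem 9] is

$$
\sqrt{5\ln\frac5\delta\sum_t\mathrm{mas}(G_t)}+\frac{2\Lambda}{\eta}+6\beta\sum_t\mathrm{mas}(G_t)
$$

plus a remainder, so Theorem 5 implies it term by term.

The tuned form follows too. Suppose that $\sum_t\mathrm{mas}(G_t)\le M$ and $\eta^2=\sqrt{\Lambda\ln K}/(6M)$, and let $B=(\Lambda/\ln K)^{1/4}\sqrt{\Lambda M}$. Our three terms are at most $B/\sqrt2$, $\frac32\sqrt6\,B$ and $10B/\sqrt6$. Their sum is below $9B$, whereas [2] states $10B$ plus a remainder.

Theorem 5 also bounds the regret of ELP.P on directed graphs by their independence numbers. Neu [16] proved a high-probability bound of that kind for a different algorithm.

## 5 Conclusions and Open Questions

On a total order, the probability of observing an action is exactly a partial sum of $p$. Inequality (2) says that every directed graph does as well, up to a factor $2\alpha$. This one fact accounts for both the independence number and the extra logarithm in the directed case. Two questions are left by our analysis.

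1. Is the factor $\ln(1+T)$ in Theorem 3 necessary for Exp3-SET? The example after Lemma 2 shows only that the logarithm cannot be dropped from that lemma.
2. Theorem 5 uses a fixed learning rate. Is there an equally short proof for a self-tuned one?

## A Lemmas and proofs for Section 3

### A.1 Proof of Lemma 1

We argue as in [11]. Discard the nodes of weight zero. For a nonempty $S\subseteq U$, let $\mathrm{in}(i)$ and $\mathrm{out}(i)$ be the total weights of the in-neighbors and of the out-neighbors of $i$ in $S$. Then

$$
\sum_{i\in S}p_i\,\mathrm{out}(i)=\sum_{i,j\in S:\ i\to j}p_ip_j=\sum_{j\in S}p_j\,\mathrm{in}(j),
$$

so some $i\in S$ has $\mathrm{out}(i)\le\mathrm{in}(i)\le\tau$. Choose this node and delete it from $S$ together with all its in- and out-neighbors. This removes weight at most $2\tau$. Start from $S=U$ and repeat until nothing is left. The chosen nodes form an independent set, so there are at most $\alpha$ steps. $\square$

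### A.2 Proof of Lemma 2

Number the nodes so that $q_1\le\dots\le q_K$, and let $P_i=p_1+\dots+p_i$, with $P_0=0$. Lemma 1 with $U=\{1,\dots,i\}$ and $\tau=q_i$ gives $P_i\le2\alpha q_i$. Hence

$$
\sum_i\frac{p_i}{q_i+\epsilon}
\le2\alpha\sum_i\frac{P_i-P_{i-1}}{P_i+2\alpha\epsilon}
\le2\alpha\int_0^1\frac{dx}{x+2\alpha\epsilon}
=2\alpha\ln\Big(1+\frac1{2\alpha\epsilon}\Big).\qquad\square
$$

### A.3 Proof of Theorem 3

We need the usual bound for exponential weights. For a constant rate, the form below and the estimate (3) appear in [17, Section 3]. The treatment of decreasing rates is standard [5, 10].

**Lemma 6.** *Let $x_1,\dots,x_n\in[0,\infty)^K$ and $\eta_1\ge\dots\ge\eta_n>0$. Let $u_t$ be the distribution with $u_{i,t}\propto\exp(-\eta_t\sum_{s<t}x_{i,s})$. For every $k$,*

$$
\sum_{t=1}^n\Big(\sum_i\frac{u_{i,t}\,x_{i,t}}{1+\eta_tx_{i,t}}-x_{k,t}\Big)\le\frac{\ln K}{\eta_n}.
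$$

**Proof.** Let $\Phi_t(\eta)=-\frac1\eta\ln\big(\frac1K\sum_i\exp(-\eta\sum_{s\le t}x_{i,s})\big)$. It is nonincreasing in $\eta$ by the power mean inequality. Put $\eta_0=\eta_1$. Using $-\ln y\ge1-y$ and $e^{-z}\le1/(1+z)$ for $z\ge0$, we get

$$
\Phi_t(\eta_t)-\Phi_{t-1}(\eta_{t-1})
\ge\Phi_t(\eta_t)-\Phi_{t-1}(\eta_t)
=-\frac1{\eta_t}\ln\sum_iu_{i,t}e^{-\eta_tx_{i,t}}
\ge\sum_i\frac{u_{i,t}\,x_{i,t}}{1+\eta_tx_{i,t}}.
$$

Sum over $t$, and use $\Phi_0=0$ and $\Phi_n(\eta_n)\le\sum_tx_{k,t}+(\ln K)/\eta_n$. $\square$

Fix an action $k$, and let $Z_t$ denote the $t$-th summand in Lemma 6 when $x_t=\widehat\ell_t$. We have $\mathbb E_t\widehat\ell_{k,t}=\ell_{k,t}$ and

$$
\mathbb E_t\frac{\widehat\ell_{i,t}}{1+\eta_t\widehat\ell_{i,t}}
=\frac{q_{i,t}\ell_{i,t}}{q_{i,t}+\eta_t\ell_{i,t}}
\ge\frac{q_{i,t}\ell_{i,t}}{q_{i,t}+\eta_t}
\ge\ell_{i,t}-\frac{\eta_t}{q_{i,t}+\eta_t}.
$$

Thus, for both Algorithm 1 and Algorithm 2,

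$$
\langle u_t,\ell_t\rangle-\ell_{k,t}\le\mathbb E_tZ_t+\eta_t\sum_i\frac{u_{i,t}}{q_{i,t}+\eta_t}. \tag{3}
$$

In Algorithm 1 we have $u_t=p_t$, and the last term of (3) equals $D_{t+1}-D_t$. Lemma 6 gives $\sum_tZ_t\le D_T$. Therefore $\mathrm{Reg}_T\le2\,\mathbb E D_{T+1}$.

Since $\eta_tH_t\le1$, we have $1\le D_t\le t$, and so $2\eta_t\ge1/T$. Lemma 2 now gives $H_t\le2\alpha_t\ln(1+T)$, whence

$$
D_{t+1}^2-D_t^2\le3D_t\eta_tH_t=3H_t\ln K\le6\alpha_t\ln K\ln(1+T).
$$

Let $X=\ln K\ln(1+T)\sum_t\alpha_t$, which is at least $1$. Summing over $t$ gives $D_{T+1}^2\le1+6X\le9X$, and the theorem follows. $\square$

## B Lemmas and proofs for Section 4.1

The next lemma corresponds to [2, Lemma 14], with Lemma 1 in place of Turán's theorem.

**Lemma 7.** *On a directed graph with independence number $\alpha$, Greedy Set Cover returns a set $R$ with $|R|\le1+2\alpha\ln K$.*

**Proof.** Let $U$ be the uncovered set at some step, and suppose that the step covers $n$ of its nodes. Then no node has more than $n$ out-neighbors in $U$. Lemma 1, for the reversed graph with unit weights, gives $n\ge|U|/(2\alpha)$. So at most $Ke^{-s/(2\alpha)}$ nodes are uncovered after $s$ steps. For $s=|R|-1$, at least one node is uncovered. $\square$

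### Proof of Theorem 4

The accounting for the doubling trick follows [2]. Let *epoch* $(b,r)$ consist of the rounds played by instance $b$ at level $r$. Let $C_b$ be the final counter of instance $b$. Every nonempty epoch satisfies

$$
2^r\le2C_b\le2KT. \tag{4}
$$

The first inequality holds because $c_t\ge1$ and a level $r\ge1$ is reached only after the counter exceeds $2^{r-1}$. The second holds because $Q_t\le K$, so that $c_t\le K$.

Fix $k$. From (3) and $(1-\gamma_t)u_{i,t}\le p_{i,t}$ we obtain

$$
\langle p_t,\ell_t\rangle-\ell_{k,t}
\le\gamma_t+(1-\gamma_t)\mathbb E_tZ_t+\eta_tQ_t
\le(1-\gamma_t)\mathbb E_tZ_t+2\gamma_tc_t.
$$

Use this bound in the rounds without a reset, and the bound $1$ in the others. Both $\gamma_t$ and the occurrence of a reset in round $t$ are determined before $I_t$ is drawn. We may therefore replace $\mathbb E_tZ_t$ by $Z_t$ without changing the expectation of the total.

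Within epoch $(b,r)$ the rate $\gamma_t$ is a constant $\gamma$. Only the last round can have a reset, and the $c_t$ of the rounds without a reset sum to at most $2^r$. By Lemma 6 applied to these rounds, the epoch contributes at most

$$
1+(1-\gamma)\frac{2^b\ln K}{\gamma}+2\gamma\,2^r
\le1+3\sqrt{2^{b+r}\ln K}\le5\sqrt{2^{b+r}\ln K}.
$$

This includes the case $\gamma=1$, where the middle term vanishes.

By (4), the sum of $2^{r/2}$ over the nonempty epochs of instance $b$ is at most $5\sqrt{C_b}$. There are at most $3\ln K$ instances, and $\sum_b2^bC_b\le\sum_t(|R_t|+Q_t/2)$. The Cauchy–Schwarz inequality gives

$$
\mathrm{Reg}_T\le25\,\mathbb E\sum_b\sqrt{2^bC_b\ln K}
\le25\sqrt3\,\ln K\;\mathbb E\sqrt{\sum_t\big(|R_t|+Q_t/2\big)}. \tag{5}
$$

By Lemma 7, $|R_t|\le2\alpha_t\ln(KT)$. By (4) and $KT\ge4$, we have $\gamma_t\ge\sqrt{(\ln2)/(2KT)}\ge1/(KT)$. Since $R_t$ is dominating, every $q_{i,t}$ is at least $\epsilon=1/(K^2T)$. Lemma 2 then gives

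$$
Q_t\le2\sum_i\frac{p_{i,t}}{q_{i,t}+\epsilon}\le4\alpha_t\ln\Big(1+\frac{K^2T}2\Big)\le8\alpha_t\ln(KT).
$$

Substituting both bounds into (5) proves the theorem, as $25\sqrt{18}<107$. $\square$

## C Lemmas and proofs for Section 4.2

The bounds involving $\mathrm{mas}$ in the next lemma are [2, Lemmas 10 and 17], and the bound $2\alpha$ is [11, Theorem 1.1]. We prove them for completeness. Part (a) uses the random-order proof of the Caro–Wei inequality [3].

**Lemma 8.** *For every directed graph $G$:*

*(a) every distribution $p$ satisfies $\sum_{i:\,p_i>0}p_i/q_i\le\mathrm{mas}(G)$, where $q_i=\sum_{j:\,j\to i}p_j$;*

*(b) $1/v(G)\le\min\{\mathrm{mas}(G),2\alpha(G)\}$.*

**Proof.** (a) Give each node with $p_i>0$ an independent exponential clock of rate $p_i$. Select $i$ if its clock rings first among those of its in-neighbors, which has probability $p_i/q_i$. The selected set contains no cycle, because the last node of a cycle to ring does so after its predecessor. Take the expected size of this set.

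(b) By von Neumann's minimax theorem, some distribution $p$ has $\sum_{i:\,j\to i}p_i\le v(G)$ for all $j$. In the reversed graph this reads $q_j\le v(G)$ for all $j$. Apply (a) and Lemma 1 to that graph. $\square$

### Proof of Theorem 5

Note that $2\eta\le\beta\le1/4$. By Lemma 8(b), $1/v(G_t)\le\mu_t\le K$, so $\gamma_t\le\frac54\eta\mu_t\le\min\{\frac12,\beta\mu_t\}$. It follows that

$$
u_{i,t}\le2p_{i,t},\qquad\langle u_t,g_t\rangle\le\langle p_t,g_t\rangle+\beta\mu_t. \tag{6}
$$

The choice of $\gamma_t$ ensures $q_{i,t}\ge(1+\beta)\eta$, and hence $\eta\widehat g_{i,t}\le1$. Lemma 2 with $\epsilon=\eta$ gives $Q_t\le4\alpha_t\ln(1+1/(2\eta))\le4\alpha_t\ln(1/\eta)$. Together with Lemma 8(a), this shows $Q_t\le\mu_t$.

We now prove three inequalities, each of which fails with probability at most $\delta/3$.

*The total weight.* We bound the conditional mean of $W_{t+1}/W_t$ before taking logarithms, a device also used in [9]. We have $\mathbb E_t\widehat g_{i,t}=g_{i,t}+\beta/q_{i,t}$ and

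$$
\eta\,\mathbb E_t\widehat g_{i,t}^{\,2}
\le\frac{\eta(1+2\beta)}{q_{i,t}}+\frac{\eta\beta^2}{q_{i,t}^2}
\le\frac{\eta(1+2\beta)+\beta^2}{q_{i,t}}
\le\frac\beta{q_{i,t}}.
$$

Put $a_t=\langle p_t,g_t\rangle+5\beta\mu_t$. Since $e^x\le1+x+x^2$ for $x\le1$, the bounds (6) and $Q_t\le\mu_t$ yield

$$
\mathbb E_t\frac{W_{t+1}}{W_t}
\le1+\eta\sum_iu_{i,t}\Big(g_{i,t}+\frac{2\beta}{q_{i,t}}\Big)
\le1+\eta a_t\le e^{\eta a_t}.
$$

As $a_t$ is determined before $I_t$ is drawn, iterating gives $\mathbb E\big[W_{T+1}\exp(-\eta\sum_ta_t)\big]\le K$. By Markov's inequality, with probability at least $1-\delta/3$, for all $k$,

$$
\sum_t\widehat g_{k,t}\le\frac{\ln W_{T+1}}\eta\le\sum_ta_t+\frac{\ln(3K/\delta)}\eta. \tag{7}
$$

*The comparison action.* This step is the usual one for Exp3.P; see [4] and [6, Lemma 3.1]. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$,

$$
\mathbb E_te^{-\beta\widehat g_{k,t}}
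\le e^{-\beta^2/q_{k,t}}\Big(1-\beta g_{k,t}+\frac{\beta^2}{2q_{k,t}}\Big)\le e^{-\beta g_{k,t}}.
$$

Hence $\mathbb E\sum_k\exp\big(\beta\sum_t(g_{k,t}-\widehat g_{k,t})\big)\le K$. By Markov's inequality, with probability at least $1-\delta/3$, for all $k$,

$$
\sum_tg_{k,t}\le\sum_t\widehat g_{k,t}+\frac{\ln(3K/\delta)}\beta. \tag{8}
$$

*The player.* The Hoeffding–Azuma inequality states that adapted variables $Y_t\in[0,1]$ satisfy $\mathbb P\big(\sum_{t\le T}(\mathbb E_tY_t-Y_t)>x\big)\le e^{-2x^2/T}$ for $x>0$. Taking $Y_t=g_{I_t,t}$, with probability at least $1-\delta/3$,

$$
\sum_t\langle p_t,g_t\rangle\le\sum_tg_{I_t,t}+\sqrt{\frac T2\ln\frac3\delta}. \tag{9}
$$

Add (7), (8) and (9). The theorem follows from $\beta\ge2\eta$ and $\sum_t(g_{k,t}-g_{I_t,t})=L_{A,T}-L_{k,T}$. $\square$
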